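# The Limit Shape of Gradient-Perturbation Confidence Regions, and the Smallest Region that Symmetric Noise Allows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient perturbation gives exact, distribution-free confidence regions for the $n$ noise-free outputs of a regression function. We ask what these regions converge to, and whether any method could make them smaller. For kernel ridge regression with symmetric noise of variance $\sigma^2$, we show that, away from unavoidable spikes, the limit is an explicit ellipsoid of root-mean-square diameter $\sqrt2\,\sigma$. Doubling the ridge in the weighting matrix turns it into the ball having the truth and the data as antipodal points, and no honest region has a smaller limiting diameter. We then determine the smallest limit shape itself. It consists of the vectors obtained by pairing up the observations and averaging the noise within each pair. The optimal volume is $2^{-n}e^{nh+o(n)}$, where $h$ is the differential entropy of the noise. One exact construction attains this shape and volume without knowing the noise distribution.

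## 1 Introduction

Kernel estimates are hard to equip with reliable error bounds when little is known about the noise. Csáji and Kis (2019) proposed to perturb the residuals in the gradient of the objective, and to rank the original gradient among the perturbed ones. Their regions cover the *ideal representation*, that is, the vector of noise-free outputs, with an exactly prescribed probability. Independence and symmetry of the noises suffice, and the true function can be arbitrary. Their experiments suggested that the regions shrink as the sample grows, and they left consistency, size and shape open.

An elementary argument (Proposition 1) shows that no region with this guarantee can shrink to a point. This raises a different question: *what do the regions converge to, and is there a smallest possible limit?* We answer both parts.

1. For kernel ridge regression (KRR), the region approaches an ellipsoid centered halfway between the truth and the data (Theorems 1 and 2). With the original weighting matrix, its diameter is $\sqrt2$ times the optimum. Replacing $\lambda$ by $2\lambda$ in the weighting matrix, and nowhere else, removes this loss.
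2. Every honest region must cover the midpoint between the data and any exchangeable replicate of it. This gives lower bounds on its shape and volume (Theorem 3).
3. A single exact region attains these bounds for all continuous true functions and all symmetric noise laws with more than two moments (Theorem 4).

Gradient perturbation extends the Sign-Perturbed Sums (SPS) method (Csáji et al., 2015). Consistency and size bounds are known for SPS (Weyer et al., 2017; Szentpéteri and Csáji, 2024), and size bounds were recently obtained for its ridge version (Szentpéteri and Csáji, 2026). They require the sample size to be large compared to the number of parameters, whereas here the two are equal. Csáji and Horváth (2026) use regions for a subset of the outputs to build consistent bands for band-limited functions.

The closest results on the whole output vector concern Gaussian noise. With known variance, the best radius of an honest ball is of order $n^{-1/4}$ (Li, 1989). If the variance is only known to lie in $[(1-t)\bar\sigma^2,\bar\sigma^2]$, it is of order $\bar\sigma\max\{\sqrt t,n^{-1/4}\}$ (Baraud, 2004). These results determine a radius up to constant factors. We obtain the sharp constant, the shape and the volume, for an unknown noise law. Our lower bound adapts to fixed inputs an idea of Barber (2020) and Medarametla and Candès (2021), who showed that distribution-free confidence intervals at a new input must also be prediction intervals.

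## 2 Preliminaries

On $\mathbb R^n$ we use the *normalized* inner product $\langle u,v\rangle\doteq\frac1n\sum_ju_jv_j$ and its norm $\|\cdot\|$. Distances and diameters refer to this norm, while $\operatorname{vol}$ is the ordinary Lebesgue measure. The all-one vector is $\mathbf 1$. Probability spaces are taken to be complete.

We observe $y=y^*+\varepsilon$, where $y_j^*\doteq f_*(x_j)$ and the inputs $x_1,\dots,x_n$ are deterministic. A kernel is given, with reproducing kernel Hilbert space $\mathcal H$ and positive definite Gram matrix $K$. We identify a coefficient vector $\alpha$ with its outputs, $z\doteq K\alpha$. The ideal coefficient vector then corresponds to $y^*$. Throughout, $r\doteq y-z$ is the residual of the candidate $z$.

Fix integers $0<q<m$ and let $p\doteq1-q/m$. Let $G_0\doteq I$, and let $G_1,\dots,G_{m-1}$ be diagonal matrices of independent uniform signs, independent of the data. A *performance measure* is a Borel function $Z(z,v)$. It defines the values $Z_i\doteq Z(z,G_ir)$ and the region
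$$
\{\,z:\ \text{at least } q \text{ of } Z_1,\dots,Z_{m-1}\text{ exceed } Z_0\,\},\tag{1}
$$
where ties are broken by an independent, uniformly random ordering of the indices.

If the noises are independent and symmetric, the vectors $G_0\varepsilon,\dots,G_{m-1}\varepsilon$ are i.i.d. given $(|\varepsilon_j|)_j$. Hence (1) contains $y^*$ with probability exactly $p$, for every $Z$ (Kolumbán et al., 2015; Csáji and Kis, 2019).

The KRR objective $\|y-K\alpha\|^2+\lambda\alpha^{\mathrm T}K\alpha$ has gradient $\frac2n(n\lambda z-Kr)$. For $\kappa>0$, let $A_\kappa$ be the region (1) with
$$
Z(z,v)=\|\Psi_\kappa(n\lambda z-Kv)\|^2,\qquad \Psi_\kappa\doteq(K^2+\kappa n\lambda K)^{-1/2}.
$$
Then $A_1$ is the region of Csáji and Kis (2019, Section 5.2) with unit observation weights. Other values of $\kappa$ only use the freedom in their choice of the weighting matrix. Put
$$
H\doteq K(K+\kappa n\lambda I)^{-1},\qquad M\doteq I-H,\qquad B\doteq M+\tfrac\kappa2H,\qquad\hat\varepsilon\doteq My .
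$$
Note that $0\preceq H,M\preceq I$, and that the eigenvalues of $B$ lie between $1$ and $\kappa/2$.

Expanding the square gives $\langle v,Hv\rangle-\frac2\kappa\langle v,Mz\rangle$ plus a term free of $v$. Ranks are therefore unchanged if we use
$$
Z(z,v)=\tfrac\kappa2\langle v,Hv\rangle-\langle v,Mz\rangle .\tag{2}
$$
Since $Mz=\hat\varepsilon-Mr$, the reference value is then
$$
Z_0=F(r)\doteq\langle r,Br\rangle-\langle r,\hat\varepsilon\rangle.\tag{3}
$$

## 3 Confidence Regions for Noise-Free Outputs

### 3.1 Honest Regions and Two Obstructions

We compare $A_\kappa$ with all methods that offer the same guarantee. A region $C(y)\subseteq\mathbb R^n$ may use auxiliary randomness independent of the data. Membership is assumed to be jointly Borel measurable in all arguments.

**Definition 1.** A region $C$ is *honest* at level $p$ if $\mathbb P(z\in C(z+v))\ge p$ for every $z\in\mathbb R^n$ and every random vector $v$ with independent, symmetric coordinates.

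All regions of the form (1) are honest. Requiring coverage only for $f_*\in\mathcal H$ would not weaken the definition, since $K$ is invertible.

**Proposition 1.** *Let $C$ be honest at level $p$.*

*(i) If two fixed vectors $y$ and $z$ differ in $s$ coordinates, then $\mathbb P(z\in C(y))\ge1-2^s(1-p)$.*

*(ii) Under independent, symmetric noise, $C(y)$ contains both $y$ and $y^*$ with probability at least $2p-1$.*

*Proof.* Let $v$ be $y-z$ with uniformly random signs. Then $z+v=y$ with probability $2^{-s}$, so $2^{-s}\,\mathbb P(z\notin C(y))\le1-p$. This proves (i). For (ii), combine the case $s=0$ with the coverage of $y^*$. ∎

Part (ii) rules out consistency for $p>1/2$, whatever the objective: the diameter is at least $\|\varepsilon\|$ with probability at least $2p-1$.

Part (i) rules out boundedness. If $2^s(1-p)<1$, then by Fatou's lemma the region has, with positive probability, members that are arbitrarily large in $s$ coordinates at once. In particular, the boundedness stated for quadratic objectives by Csáji and Kis (2019, Section 4.6) does not extend to KRR with $n$ coefficients; compare Carè (2022).

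We therefore measure size inside the *window*
$$
W\doteq\{z:\|y-z\|_\infty\le L\},\qquad L\doteq\sqrt n/\log n .
$$
Its own diameter, $2L$, tends to infinity, so the bounds below come from the regions and not from the window.

### 3.2 Main Assumptions

The next assumptions are used only for asymptotic statements about size. They are not needed for coverage or for Theorem 1.

**Assumption 1.** The inputs are distinct points of a compact metric space, the kernel and $f_*$ are continuous, and $\mathcal H$ is uniformly dense in the continuous functions.

The Gaussian kernel on a compact subset of $\mathbb R^d$ is an example. The true function need not belong to $\mathcal H$.

**Assumption 2.** The noises are i.i.d. with a symmetric law $\phi$, which has variance $\sigma^2>0$ and a finite moment of some order greater than two.

By the union bound and Markov's inequality, $\|\varepsilon\|_\infty\le L/2$ with probability tending to one. On this event, $W$ contains $y^*$.

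**Assumption 3.** The level $p\in(1/2,1)$ and $\kappa$ are fixed, while $\lambda\to0$, $n\lambda\to\infty$ and $m/\log n\to\infty$.

Thus, slightly more than logarithmically many perturbations suffice. The conditions on $\lambda$ give the following standard facts.

**Lemma 1.** *Under Assumptions 1–3, $\max_jH_{jj}\to0$ and $\|H\varepsilon\|\to0$ in probability. Moreover, $\|My^*\|\to0$ and $\|M\mathbf 1\|\to0$.*

*Proof.* The first claim follows from $H\preceq K/(\kappa n\lambda)$. The second follows from $\mathbb E\|H\varepsilon\|^2=\sigma^2\operatorname{tr}(H^2)/n\le\sigma^2\max_jH_{jj}$.

For $g\in\mathcal H$, the vector $g(x)$ of its values satisfies $g(x)^{\mathrm T}K^{-1}g(x)\le\|g\|_{\mathcal H}^2$. As $M^2\preceq(\kappa n\lambda/4)K^{-1}$, we get $\|Mg(x)\|^2\le\kappa\lambda\|g\|^2_{\mathcal H}/4\to0$. Since $M$ is a contraction, density extends this to every continuous $g$. ∎

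## 4 The Shape of the Kernel Ridge Regression Regions

### 4.1 Uniform Control of the Perturbations

A candidate has $n$ free coordinates, so it can be tailored to the realized signs, and no single $Z_i$ is small uniformly in $z$. However, an accepted candidate must be supported by $q$ perturbations at once. We therefore control *averages over all large subsets* of the perturbations.

**Lemma 2.** *Let $n\ge5$, $\delta\in(0,1)$ and $\Lambda\doteq\log(n/\delta)$. Let $\ell$ be an integer with $\Lambda\le\ell<m$, and let $P$ be a fixed matrix with $0\preceq P\preceq I$. Put*
$$
a\doteq2\sqrt{\Lambda/\ell},\qquad b\doteq2\sqrt{2+\log(m/\ell)},\qquad\gamma(P)\doteq\big(2m\max_jP_{jj}+\Lambda\big)/\ell .
$$
*Each of the following holds with probability at least $1-\delta$, simultaneously for all $v\in\mathbb R^n$ and all $T\subseteq\{1,\dots,m-1\}$ of size $\ell$:*
$$
\Big\|\frac1\ell\sum_{i\in T}G_iv\Big\|\le a\|v\|+\frac{b\|v\|_\infty}{\sqrt n},\tag{4}
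$$
$$
\frac1\ell\sum_{i\in T}\langle G_iv,PG_iv\rangle\le\gamma(P)\|v\|^2.\tag{5}
$$

*Proof.* Fix $T$, and let $s_1,\dots,s_n$ be the diagonal entries of $\frac1\ell\sum_{i\in T}G_i$. They are independent, and $\mathbb Ee^{t\sqrt\ell s_j}\le e^{t^2/2}$ for all $t$. Integrating over $t\sim N(0,1/2)$ gives $\mathbb Ee^{\ell s_j^2/4}\le\sqrt2$. Hence
$$
U_T\doteq\sum_j\big(\ell s_j^2/4-\log n\big)_+\qquad\text{satisfies}\qquad\mathbb Ee^{U_T}\le(1+\sqrt2/n)^n\le n .
$$
There are at most $(em/\ell)^\ell$ sets $T$. By Markov's inequality and the union bound, with probability at least $1-\delta$ all of them satisfy $U_T\le\ell\log(em/\ell)+\Lambda\le\ell b^2/4$. Now (4) follows from
$$
\frac1n\sum_js_j^2v_j^2\le\frac{4\log n}{\ell}\|v\|^2+\frac{4U_T}{\ell n}\|v\|_\infty^2 .
$$

For (5), we use a consequence of the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). If the $n\times n$ matrices $0\preceq X_i\preceq I$ are independent and $\sum_i\mathbb EX_i\preceq\mu I$, then
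$$
\mathbb P\Big(\lambda_{\max}\Big(\sum_iX_i\Big)\ge t\Big)\le n\,e^{(e-1)\mu-t}.
$$
Take $X_i=G_iPG_i$, whose mean is the diagonal part of $P$. With probability at least $1-\delta$, we obtain $\sum_{i=1}^{m-1}X_i\preceq\ell\gamma(P)I$. The terms are positive semidefinite, so the same bound holds for every subsum. ∎

### 4.2 Finite-Sample Shape

The region is governed by the single quadratic function (3), whatever the data are.

**Theorem 1.** *Let $n\ge5$, $\delta\in(0,1)$, $p\ge1/2$ and $q\ge\log(n/\delta)$. Take $a$, $b$ and $\gamma\doteq\gamma(H)$ from Lemma 2 with $\ell=q$, and put*
$$
\Delta(r)\doteq\Big(a\|r\|+\frac{b\|r\|_\infty}{\sqrt n}\Big)\big(\|\hat\varepsilon\|+\|r\|\big)+\frac{\kappa\gamma}2\|r\|^2 .
$$
*With probability at least $1-2\delta$ over the signs, for all $y,z\in\mathbb R^n$,*
$$
z\in A_\kappa\ \Rightarrow\ F(r)\le\Delta(r),\qquad\qquad z\notin A_\kappa\ \Rightarrow\ F(r)\ge-\Delta(r).\tag{6}
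$$
*If $\kappa=2$ and $\theta\doteq3a+\gamma<1$, then on the same event every $z\in A_2$ satisfies*
$$
\Big\|z-\frac{y+Hy}2\Big\|\le\frac{1+\theta}{1-\theta}\cdot\frac{\|y-Hy\|}{2}+\frac{3b\,\|y-z\|_\infty}{(1-\theta)\sqrt n}.\tag{7}
$$

*Proof.* Assume (4), and (5) with $P=H$. By (2) and $\|Mz\|\le\|\hat\varepsilon\|+\|r\|$, the average of any $q$ of $Z_1,\dots,Z_{m-1}$ lies in $[-\Delta(r),\Delta(r)]$. If $z\in A_\kappa$, then $q$ of these values are at least $Z_0=F(r)$. If $z\notin A_\kappa$, then $m-q\ge q$ of them are at most $F(r)$. This proves (6).

For $\kappa=2$ we have $B=I$. Let $\rho\doteq\|r-\hat\varepsilon/2\|$, which is the left side of (7), and let $\rho_0\doteq\|\hat\varepsilon\|/2$. Then $F(r)=\rho^2-\rho_0^2$, $\|r\|\le\rho+\rho_0$ and $\|\hat\varepsilon\|+\|r\|\le3(\rho+\rho_0)$. If $\rho+\rho_0=0$, there is nothing to prove. Otherwise, dividing $F(r)\le\Delta(r)$ by $\rho+\rho_0$ gives
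$$
\rho-\rho_0\le\theta(\rho+\rho_0)+3b\|r\|_\infty/\sqrt n ,
$$
which rearranges to (7). ∎

Inequality (7) gives an outer ball for $A_2\cap W$ that needs one KRR fit and no semidefinite programming. Since $\|y-Hy\|\le\|\varepsilon\|+\|My^*\|$, its diameter matches the lower bound $\|\varepsilon\|$ of Proposition 1, up to the bias and the displayed error terms. This comparison needs neither moments nor identical distributions.

### 4.3 Limit Shape

Let $\|w\|_B^2\doteq\langle w,Bw\rangle$, and define
$$
c\doteq\frac{y+y^*}2,\qquad\mathcal E(t)\doteq\{z:\|z-c\|_B\le t\}.
$$

**Theorem 2.** *Under Assumptions 1–3, for every $\xi>0$, with probability tending to one,*
$$
\mathcal E(\sigma/2-\xi)\cap W\ \subseteq\ A_\kappa\cap W\ \subseteq\ \mathcal E(\sigma/2+\xi).\tag{8}
$$
*Moreover, in probability,*
$$
\operatorname{diam}(A_\kappa\cap W)\to\sigma\max\{1,\sqrt{2/\kappa}\},\tag{9}
$$
$$
\sup_{z\in A_\kappa\cap W}|\langle\mathbf 1,z-y^*\rangle|\to\sigma/\sqrt{2\kappa},\tag{10}
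$$
$$
\operatorname{vol}(A_\kappa\cap W)^{1/n}\to\tfrac12\sqrt{2\pi e}\;\sigma.\tag{11}
$$

*Proof.* Let $t\doteq\|z-c\|_B$. Since $r=\varepsilon/2-(z-c)$ and $B\varepsilon-\hat\varepsilon=\frac\kappa2H\varepsilon-My^*$, we have
$$
F(r)=t^2-\tfrac14\|\varepsilon\|_B^2+\big\langle r,\tfrac\kappa2H\varepsilon-My^*\big\rangle .
$$
By Lemma 1, both $\|\varepsilon\|_B$ and $\|\hat\varepsilon\|$ tend to $\sigma$, and the last term is at most $o_P(1)\|r\|$ in absolute value. Also, $\|r\|\le\|\varepsilon\|/2+t\max\{1,\sqrt{2/\kappa}\}$.

Apply Theorem 1 with $\delta=1/n$. Then $b$ is constant, while $a$, $\gamma$ and $L/\sqrt n$ tend to zero. Hence, uniformly over $z\in W$,
$$
\big|F(r)-(t^2-\sigma^2/4)\big|+\Delta(r)\le o_P(1)\,(1+t^2).
$$
Together with (6), this proves (8).

The upper bound in (9) follows from $B\succeq\min\{1,\kappa/2\}I$. By Lemma 1, $\|B\mathbf 1-\frac\kappa2\mathbf 1\|\to0$, so $\|\mathbf 1\|_B^2\to\kappa/2$ and $\langle\mathbf 1,B^{-1}\mathbf 1\rangle\to2/\kappa$. The upper bound in (10) now follows from $\langle\mathbf 1,c-y^*\rangle\to0$ and
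$$
|\langle\mathbf 1,z-c\rangle|\le\langle\mathbf 1,B^{-1}\mathbf 1\rangle^{1/2}\|z-c\|_B .
$$
For the lower bounds, fix $0<s<1/2$ and $0<s'<\sigma/\sqrt{2\kappa}$. With probability tending to one, the points $c\pm s\varepsilon$ and $c\pm s'\mathbf 1$ lie in $W$, and hence in $A_\kappa$ by (8).

Finally, $|\log\det B|=O(\operatorname{tr}H)=o(n)$, so $\operatorname{vol}(\mathcal E(t))^{1/n}\to\sqrt{2\pi e}\,t$ for each fixed $t>0$. It remains to check that the window retains most of this volume. If $z$ is uniform in $\mathcal E(t)$, each coordinate of $z-c$ is a linear functional, of bounded Euclidean norm, of a uniform point in a Euclidean ball of radius $t\sqrt n$. Its fourth moment is therefore bounded. So $\|z-c\|_\infty>L/2$ has probability $O(n/L^4)\to0$. When $\|\varepsilon\|_\infty\le L/2$, all remaining points lie in $W$. Now (8) gives (11). ∎

The limit has semi-axes $\sigma/2$ in the directions that $H$ removes, and $\sigma/\sqrt{2\kappa}$ in those it preserves. The original region $A_1$ is thus *widest in the smooth directions*. By (10), it does not even determine the average of the noise-free outputs.

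For $\kappa=2$, the limit is the ball with diameter $[y^*,y]$, that is, the set $\{z:\langle z-y^*,z-y\rangle\le0\}$. Inequalities of this form also arise from cross statistics of two independent half-samples (Kim and Ramdas, 2024). Here each output is observed only once. By Proposition 1(ii) and (9), $A_\kappa$ has the optimal limiting diameter if and only if $\kappa\ge2$.

Theorem 2 also shows why the regions can appear consistent. For deterministic vectors $w$ with uniformly bounded entries,
$$
\|y^*+w-c\|_B^2=\sigma^2/4+\|w\|_B^2+o_P(1).
$$
So a candidate $y^*+w$ with $\|w\|$ bounded away from zero is rejected with probability tending to one. The distant candidates that survive are correlated with the noise.

## 5 The Smallest Honest Regions

### 5.1 Profiles

An optimal diameter does not mean that the whole ball is needed. To describe what is needed, reflect the data through a candidate $z$. The reflected data $2z-y$ have the noise
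$$
\varepsilon'(z)\doteq2z-y-y^*,\qquad\text{so that}\qquad z=y^*+\tfrac12\big(\varepsilon+\varepsilon'(z)\big).
$$

**Definition 2.** The *profile* $\mu_z$ of $z$ is the empirical distribution of the $n$ pairs $(\varepsilon_j,\varepsilon'_j(z))$. We write $\Pi(\phi)$ for the set of distributions on $\mathbb R^2$ that have marginals $\phi$ and are invariant under swapping the coordinates.

We compare profiles in the bounded Lipschitz metric, which metrizes weak convergence. Let $h(\phi)\in[-\infty,\infty)$ be the differential entropy, with $h(\phi)=-\infty$ if $\phi$ has no density.

### 5.2 What Every Honest Region Contains

**Lemma 3.** *Let $C$ be honest at level $p$. Let the pairs $(\varepsilon_j,\varepsilon_j')$ be independent, and let each pair be exchangeable. Then*
$$
\mathbb P\big(\,y^*+\tfrac12(\varepsilon+\varepsilon')\in C(y^*+\varepsilon)\,\big)\ge p .
$$

*Proof.* Put $d=(\varepsilon+\varepsilon')/2$ and $v=(\varepsilon-\varepsilon')/2$. Swapping the $j$th pair preserves $d$ and changes the sign of $v_j$. So, given $d$, the coordinates of $v$ are independent and symmetric. Since $y^*+\varepsilon=(y^*+d)+v$, we can apply Definition 1 conditionally on $d$. ∎

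In particular, an honest region dilated by a factor of two about $y$ is a prediction region for a replicate of the whole experiment.

**Theorem 3.** *Let Assumption 2 hold, let the regions $C_n$ be honest at level $p$, and let $\xi>0$. Each of the following events has probability at least $p-o(1)$:*

*(i) for any fixed $\nu\in\Pi(\phi)$, the event that some $z\in C_n\cap W$ has its profile within $\xi$ of $\nu$;*

*(ii) the event that $\operatorname{vol}(C_n\cap W)^{1/n}\ge\frac12e^{h(\phi)}-\xi$.*

*Proof.* Draw the pairs $(\varepsilon_j,\varepsilon_j')$ independently from $\nu$, and let $z=y^*+(\varepsilon+\varepsilon')/2$. Then $\mu_z\to\nu$ in probability, and $\mathbb P(z\in W)\to1$. Lemma 3 gives (i).

For (ii), we may assume that $h\doteq h(\phi)$ is finite. Let $\varphi$ be the density of $\phi$, and take $\nu=\phi\otimes\phi$. The set $D\doteq2(C_n\cap W)-y-y^*$ is independent of $\varepsilon'$, and we have just seen that $\mathbb P(\varepsilon'\in D)\ge p-o(1)$.

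We now use the typical-set argument of source coding. For $t>0$, let $\mathcal T\doteq\{w:\prod_j\varphi(w_j)\le e^{-n(h-t)}\}$. By the law of large numbers, $\mathbb P(\varepsilon'\in\mathcal T)\to1$. If $\operatorname{vol}(D)<e^{n(h-2t)}$, the conditional probability of $\varepsilon'\in D\cap\mathcal T$ is at most $e^{-nt}$. Therefore
$$
p-o(1)\le\mathbb P\big(\operatorname{vol}(D)\ge e^{n(h-2t)}\big)+e^{-nt}.
$$
As $\operatorname{vol}(D)=2^n\operatorname{vol}(C_n\cap W)$, a small enough $t$ gives (ii). ∎

If $\phi$ is Gaussian, then in the proof of (ii) the vector $v$ of Lemma 3 is i.i.d. $N(0,\sigma^2/2)$ given $d$. So (ii) holds even for regions that are only honest for i.i.d. centered Gaussian noise of unknown variance. The isodiametric inequality then forces a diameter of at least $\sigma-o(1)$, with probability at least $p-o(1)$. Thus, *knowing that the noise is Gaussian would not improve on the limiting diameter or volume exponent of $A_2$.*

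### 5.3 An Exact Region that Attains the Bounds

We keep the rank construction (1) and change only the performance measure. Let $H$ and $M$ correspond to $\kappa=2$. For $u,v\in\mathbb R^n$, define
$$
S(u,v)\doteq\int\Big|\frac1n\sum_je^{\mathrm isu_j}\sin(tv_j)\Big|^2\,\mathcal N(ds,dt),
$$
where $\mathcal N$ is the standard normal law on $\mathbb R^2$. Explicitly,
$$
S(u,v)=\frac1{2n^2}\sum_{j,l}e^{-(u_j-u_l)^2/2}\big(e^{-(v_j-v_l)^2/2}-e^{-(v_j+v_l)^2/2}\big).
$$
This measures the asymmetry of $v$ given $u$. It is a version of the statistics of Feuerverger and Mureika (1977) and Gretton et al. (2012).

Given $(z,v)$, let $J\doteq\{j:|v_j|>L\}$. A tilde over a vector means that its coordinates in $J$ are set to zero. With $u\doteq M\tilde z$, define
$$
Z_\star(z,v)\doteq\begin{cases}-1,&\text{if }\|z+v\|_\infty>L,\\[1mm]\max\big\{\langle\tilde v,H\tilde v\rangle,\ -\langle\tilde v,u\rangle,\ S(u,\tilde v)\big\},&\text{otherwise.}\end{cases}\tag{12}
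$$
The first two terms of the maximum are those of the gradient measure (2), now tested separately. The first line of (12) limits the number of spikes.

Let $A_\star$ be the resulting region. For a candidate $z$, let $z^\circ$ be obtained by replacing $z_j$ with $y_j$ whenever $|y_j-z_j|>L$. Thus $z^\circ=z$ on $W$. A *pairing* is a permutation $\tau$ of $\{1,\dots,n\}$ that is its own inverse, with fixed points allowed. We write $\varepsilon_\tau\doteq(\varepsilon_{\tau(j)})_j$.

**Theorem 4.** *The region $A_\star$ has coverage exactly $p$ for every $n\ge2$, every $f_*$ and all independent, symmetric noises. Under Assumptions 1–3, for every $\xi>0$, the following hold with probability tending to one.*

*(i) Every $z\in A_\star$ differs from $z^\circ$ in at most $s_p\doteq\lfloor\log_2\frac1{1-p}\rfloor$ coordinates.*

*(ii) The profile of every $z\in A_\star$ is within $\xi$ of $\Pi(\phi)$.*

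*(iii) For every $z\in A_\star$ there is a pairing $\tau$ such that $\big\|z^\circ-y^*-\frac12(\varepsilon+\varepsilon_\tau)\big\|\le\xi$.*

*(iv) $\operatorname{vol}(A_\star\cap W)^{1/n}\le\frac12e^{h(\phi)}+\xi$.*

*Proof.* Exactness holds for all regions of the form (1). Note that, for a given $z$, the set $J$ and the vector $u$ are the same for all $v=G_ir$. We work on the event $\|y\|_\infty\le L$, whose probability tends to one. On this event, $Z_0\ge0$ for every $z$.

*Step 1: few coordinates are exceptional.* If $G_i$ flips some $j\in J$, then $|(z+G_ir)_j|=|y_j-2r_j|>L$, so $Z_i=-1$. Thus, if $z$ is accepted, at least $q$ perturbations flip no coordinate of $J$.

For a fixed set of $s_p+1$ coordinates, the number of perturbations flipping none of them is binomial, with $m-1$ trials and success probability $2^{-s_p-1}<1-p=q/m$. By Hoeffding's inequality and the union bound, the probability that this number reaches $q$ for some such set is at most
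$$
n^{s_p+1}\exp\big(-2m(1-p-2^{-s_p-1})^2\big)\to0 .
$$
This proves (i).

*Step 2: accepted candidates have a small reference value.* All $o_P(1)$ and $O_P(1)$ terms below are uniform over $z\in A_\star$. By (i), $\|\tilde y-y\|\le L\sqrt{s_p/n}\to0$. Lemma 1 therefore gives
$$
u=M\tilde y-M\tilde r,\qquad\|M\tilde y-\varepsilon\|=o_P(1).\tag{13}
$$

At least $q$ perturbations satisfy $Z_i\ge Z_0\ge0$. For some set $T$ of $\ell=\lceil q/3\rceil$ of them, the maximum in (12) is attained by the same term. So $Z_0$ is at most the average of that term over $T$. We bound these averages by Lemma 2 with $\delta=1/n$.

- For the first term, (5) gives the bound $\gamma(H)\|\tilde r\|^2$.
- For the second, (4) gives $(a\|\tilde r\|+bL/\sqrt n)\|u\|$.
- For the third, take $P=\mathbf 1\mathbf 1^{\mathrm T}/n$, so that $\langle G_iw,PG_iw\rangle=\langle\mathbf 1,G_iw\rangle^2$. Apply (5) to the real and imaginary parts of the vector $(e^{\mathrm isu_j}\sin(t\tilde r_j))_j$. Since the sine is odd, integrating over $(s,t)$ gives the bound $\gamma(P)$.

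Here $b$ is bounded, while $a$, $\gamma(H)$, $\gamma(P)$ and $L/\sqrt n$ tend to zero. Hence $Z_0\le o_P(1)(1+\|\tilde r\|^2)$. On the other hand, by (13),
$$
2Z_0\ge\langle\tilde r,H\tilde r\rangle-\langle\tilde r,u\rangle=\|\tilde r\|^2-\langle\tilde r,M\tilde y\rangle .
$$
The two bounds imply $\|\tilde r\|=O_P(1)$, and then $Z_0=o_P(1)$.

In particular, $\|H\tilde r\|^2\le\langle\tilde r,H\tilde r\rangle=o_P(1)$. Put $d\doteq\varepsilon-\tilde r=z^\circ-y^*$ and $\varepsilon'\doteq\varepsilon'(z^\circ)=d-\tilde r$. From (12) and (13) we obtain
$$
\|u-d\|=o_P(1),\qquad S(u,\tilde r)=o_P(1),\qquad\|\varepsilon'\|^2=\|\varepsilon\|^2-4\langle\tilde r,d\rangle\le\sigma^2+o_P(1).\tag{14}
$$

*Step 3: the limit profiles.* Every subsequence has a further subsequence along which, almost surely, (i) eventually holds, the error terms in (14) vanish, $\|\varepsilon\|\to\sigma$, and the empirical law of $\varepsilon$ converges to $\phi$. Fix such an outcome, and choose candidates $z_n\in A_\star$ arbitrarily. To prove convergence in probability uniformly over $A_\star$, it suffices to prove convergence along some subsequence of every such choice.

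By (14), the profiles of $z_n^\circ$ have bounded second moments. Along a subsequence, they converge weakly to the law of a pair $(X,X')$ with $X\sim\phi$. Put $V=(X+X')/2$ and $R=(X-X')/2$. Since $\|u-d\|\to0$, the empirical law of the pairs $(u_j,\tilde r_j)$ converges to the law of $(V,R)$. By dominated convergence and (14),
$$
\int\big|\mathbb E\,e^{\mathrm isV}\sin(tR)\big|^2\,\mathcal N(ds,dt)=0 .
$$
The integrand is continuous, so it vanishes everywhere. Hence $(V,R)$ and $(V,-R)$ have the same characteristic function. This means that $(X,X')$ is exchangeable, so its law is in $\Pi(\phi)$. The profiles of $z_n$ and $z_n^\circ$ differ by at most $s_p/n$ in total variation, and (ii) follows.

We have also shown that $X'\sim\phi$. Weak convergence gives $\liminf\|\varepsilon'\|^2\ge\sigma^2$, and (14) gives the matching upper bound. Thus
$$
\text{the empirical law of }\varepsilon'\text{ converges to }\phi\text{, together with its second moment.}\tag{15}
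$$

*Step 4: the pairing.* Partition $[-N,N]$ into finitely many intervals $I_k$ of length at most $t$, whose endpoints are not atoms of $\phi$. By exchangeability, the numbers of indices $j$ with $(\varepsilon_j,\varepsilon_j')$ in $I_k\times I_l$ and in $I_l\times I_k$ differ by $o(n)$. For each $k<l$, let $\tau$ match as many indices of these two cells as possible. Let $\tau$ fix all other indices.

For matched indices, and for those in a diagonal cell, $|\varepsilon_j'-\varepsilon_{\tau(j)}|\le t$. There are $o(n)$ other indices inside the square $[-N,N]^2$, each with a difference of at most $2N$. Outside the square, the squared difference is at most $4\max\{\varepsilon_j^2,\varepsilon_j'^2\}$, and this maximum exceeds $N^2$. By (15),
$$
\limsup\|\varepsilon'-\varepsilon_\tau\|^2\le t^2+8\,\mathbb E\big[X^2;\,|X|>N\big].
$$
The right side can be made arbitrarily small. Since $z^\circ=y^*+(\varepsilon+\varepsilon')/2$, this proves (iii).

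*Step 5: the volume.* The Donsker–Varadhan formula (Dupuis and Ellis, 1997, Lemma 1.4.3) states that
$$
\mathrm{KL}(\phi\,\|\,\psi)=\sup_\beta\Big\{\int\beta\,d\phi-\log\int e^\beta d\psi\Big\},
$$
where $\beta$ ranges over the bounded continuous functions. For $\psi=N(0,1)$, the left side is $\sigma^2/2+\frac12\log(2\pi)-h(\phi)$. Therefore
$$
h(\phi)=\inf_g\Big\{\int g\,d\phi+\log\int e^{-g(w)}dw\Big\},\tag{16}
$$
where $g$ ranges over the functions $g(w)=w^2/2-\beta(w)$.

Fix such a $g$ and $t>0$. By (15), with probability tending to one, every $z\in A_\star\cap W$ satisfies $\frac1n\sum_jg(\varepsilon_j'(z))\le\int g\,d\phi+t$. The map $z\mapsto\varepsilon'(z)$ multiplies volumes by $2^n$. Integrating $\exp(-\sum_jg(w_j))$ over the image of $A_\star\cap W$ thus gives
$$
2^n\operatorname{vol}(A_\star\cap W)\le e^{n(\int g\,d\phi+t)}\Big(\int e^{-g(w)}dw\Big)^n .
$$
Now (16) gives (iv), including the case $h(\phi)=-\infty$. ∎

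Theorems 3 and 4 identify the smallest limit shape, in the following sense. Suppose that the profiles of all members of some honest regions approach a closed set $\Gamma$, uniformly and in probability. Then $\Gamma\supseteq\Pi(\phi)$ by Theorem 3(i), and $A_\star$ achieves $\Gamma=\Pi(\phi)$.

The other parts of Theorem 4 are sharp as well. The volume bound matches Theorem 3(ii). The pairing points in (iii) all lie at distance $\|\varepsilon\|/2$ from $c$, so $A_\star\cap W$ has diameter at most $\sigma+o_P(1)$, which matches Proposition 1(ii). Finally, (i) matches Proposition 1(i), unless $1/(1-p)$ is a power of two. At the $95\%$ level, four unbounded coordinates cannot be excluded, but five can.

## 6 Examples

The table lists limiting values of $\operatorname{vol}^{1/n}$ inside the window, for noises of unit variance.

| Noise | KRR region $A_\kappa$, any $\kappa$ | Optimum, attained by $A_\star$ |
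|---|---|---|
| Gaussian | $\sqrt{\pi e/2}\approx2.07$ | $\sqrt{\pi e/2}\approx2.07$ |
| Laplace | $\sqrt{\pi e/2}$ | $e/\sqrt2\approx1.92$ |
| Uniform | $\sqrt{\pi e/2}$ | $\sqrt3\approx1.73$ |
| Random signs | $\sqrt{\pi e/2}$ | $0$ |

In general, the logarithm of the ratio of the two columns is $\mathrm{KL}(\phi\,\|\,N(0,\sigma^2))$. The KRR regions therefore have the optimal volume exponent if and only if the noise is Gaussian.

For random signs, the pairing points are easy to describe. Averaging two noise terms either cancels them or leaves them unchanged, so each coordinate equals either $y_j^*$ or $y_j$.

When $h(\phi)$ is finite, the typical set of the noise has volume $e^{nh(\phi)+o(n)}$. The optimal region is smaller by a factor of $2^{n+o(n)}$, that is, by *one bit per observation*. This gain is the same for all such noise laws and all continuous true functions.

## 7 Conclusions

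We determined what the gradient-perturbation regions of kernel ridge regression converge to. Inside the window, the limit is an ellipsoid centered halfway between the truth and the data. Doubling the ridge in the weighting matrix preserves exact coverage and reduces the limiting diameter from $\sqrt2\,\sigma$ to the optimal value $\sigma$.

We also found the smallest limit that independence and symmetry permit. Every honest region must allow the midpoints between the data and its exchangeable replicates. One exact rank test asymptotically allows no other profiles, and its volume attains the bound $2^{-n}e^{nh+o(n)}$.

Several cases remain open. Our limit theorems need $m/\log n\to\infty$, so they do not describe a fixed number of perturbations. They also assume identically distributed noises with more than two moments, although exactness and Theorem 1 do not. The limit shapes for support vector regression and the kernelized LASSO are not determined here.
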